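# A Short Proof of the Excess Risk Bound for Causal Graphical Data Augmentation via Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph can be used to enlarge a training sample by recombining the coordinates of different observations. Teshima and Sugiyama (2021) proved an excess risk bound for the predictor trained on such data. Most of their proof is spent on ratios of kernel estimators, whose numerators and denominators are analyzed separately. We give a shorter proof in which centering the test function removes the ratios. What remains is one first-order smoothing estimate and one application of the bounded differences inequality. Under the original assumptions, we recover the theorem with all of its explicit constants and with a smaller failure probability.

## 1 Introduction

*Acyclic directed mixed graphs* (ADMGs) describe the conditional independences of causal models that may have hidden confounders. *ADMG data augmentation* [1] passes this information to a learning algorithm by resampling the variables one at a time from kernel estimates of their conditional distributions. Its main guarantee is an excess risk bound in which the hypothesis class enters only through univariate functions ([1, Theorem 1], restated with explicit constants as [1, Theorem 2]).

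The proof in [1] places a ratio of expectations between each conditional mean and its estimator, and then expands two differences of ratios. This leaves four coefficients and four error terms at every vertex. Five lemmas and a union bound over two events per vertex complete the argument. The smallest graph already shows how the expansion can be avoided.

**Illustrative example: bivariate case.** For $X\to Y$, one has to compare $m=\mathbb E[g(Y)\mid X=x]$ with
$$\hat m=\frac{\sum_i k(x-X_i)\,g(Y_i)}{\sum_i k(x-X_i)}.$$
Both are ratios, and their difference is unchanged when a constant is subtracted from $g$. Subtracting $m$ makes the first ratio vanish, and subtracting $\hat m$ makes the second vanish. In either case a single denominator survives, and we are free to keep the larger one.

**Our contributions.** (i) We turn this observation into a short, self-contained proof of Theorems 1 and 2 of [1]. (ii) For a graph on $D$ vertices, the proof lowers the failure probability in the explicit bound from $2D\delta$ to $\delta$. (iii) In a supplement that the proof does not use, we show that the original explicit bound is never below the trivial one once the graph has an edge, and we give a variant without its boundary term.

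## 2 Problem Setup

This section recalls the setting of [1] in lighter notation.

**Basic notation.** Let $[N]=\{1,\dots,N\}$, and let $z^S$ be the sub-vector of $z$ indexed by $S$. We write $\|\cdot\|$ for the Euclidean and operator norms. For a finite signed measure $\nu$, put $\nu(g)=\int g\,d\nu$. If $\nu$ is positive and nonzero, put $\langle g\rangle_\nu=\nu(g)/\nu(1)$. As in [1], all quantities that occur are assumed measurable.

**Problem setup and goal.** Let $Z_1,\dots,Z_n$ be independent copies of $Z$, which has density $p$ on $\mathcal Z=\prod_{j=1}^D\mathcal Z^j\subset\mathbb R^D$. The ADMG is known and topologically ordered. It assigns to each vertex $j$ a set $\mathrm{mp}(j)\subset[j-1]$, its *Markov pillow*; in a directed acyclic graph this is the set of parents. No other property of these sets is needed. Put $d_j=|\mathrm{mp}(j)|$ and $A_j=\prod_{l\in\mathrm{mp}(j)}\mathcal Z^l$.

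Let $p_j(y,x)$ be the density of $(Z^j,Z^{\mathrm{mp}(j)})$, let $q_j(x)=\int_{\mathcal Z^j}p_j(y,x)\,dy$, and let $p_j(y\mid x)=p_j(y,x)/q_j(x)$. The graph is correct in the sense that
$$p(z)=\prod_{j=1}^D p_j(z^j\mid z^{\mathrm{mp}(j)}).$$

Given kernels $K^j$ on $\mathbb R^{d_j}$ and bandwidths $h\in\mathbb R_{>0}^D$, put $H_j=\mathrm{diag}(h^{\mathrm{mp}(j)})$ and $k_j(u)=K^j(H_j^{-1}u)/\det H_j$. For a hypothesis $f\in\mathcal F$ and a loss $\ell$, the risk is $R(f)=\mathbb E\,\ell(f,Z)$. With $Z_{\mathbf i}=(Z^1_{i_1},\dots,Z^D_{i_D})$, the augmented risk is
$$\hat R_{\rm aug}(f)=\sum_{\mathbf i\in[n]^D}\ell(f,Z_{\mathbf i})\prod_{j=1}^D\frac{k_j\big(Z_{\mathbf i}^{\mathrm{mp}(j)}-Z_{i_j}^{\mathrm{mp}(j)}\big)}{\sum_{l=1}^n k_j\big(Z_{\mathbf i}^{\mathrm{mp}(j)}-Z_l^{\mathrm{mp}(j)}\big)}.\tag{1}$$
We suppose that $\hat R_{\rm aug}$ and $R$ have minimizers $\hat f$ and $f^*$ in $\mathcal F$. The goal is to bound $R(\hat f)-R(f^*)$.

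**Assumptions.** The following are the two assumptions of [1]. Fix $\beta>1$ and $L>0$. The Hölder class $\Sigma(\beta,L)$ consists of the $\lfloor\beta\rfloor$ times continuously differentiable functions $w$ with $|\partial^\alpha w(x)-\partial^\alpha w(x')|\le L\|x-x'\|^{\beta-\lfloor\beta\rfloor}$ whenever $|\alpha|=\lfloor\beta\rfloor$.

**Assumption 1 (Boundedness).** We have $|\ell|\le B_\ell$, and for every $j$:

- $\mathcal Z^j$ is compact, with Lebesgue measure $B_j$;
- $\epsilon_j:=\inf_{A_j}q_j>0$;
- $K^j$ is continuous and $0<K^j\le B_K$.

**Assumption 2 (Smoothness).** For every $j$:

- $q_j$ and all $p_j(y,\cdot)$ have extensions $\check q_j,\check p_j(y,\cdot)\in\Sigma(\beta,L)$ to $\mathbb R^{d_j}$ with
$$I_j:=\int_{\mathcal Z^j}\int_{A_j^c}|\check p_j(y,x)|\,dx\,dy<\infty,\qquad J_j:=\int_{A_j^c}|\check q_j(x)|\,dx<\infty;$$
- $\int K^j=1$, $\int K^j(u)u^\alpha\,du=0$ for $1\le|\alpha|\le\lfloor\beta\rfloor$, and $\int K^j(u)\|u\|^\beta du<\infty$.

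**Details on the assumptions.** We use the kernel constants
$$\kappa_j=\inf_{x,x'\in A_j}k_j(x-x'),\qquad \phi_j=\sup_{x\in A_j,\;x'\notin A_j}k_j(x-x'),$$
$$M_j=\frac{B_K}{\det H_j},\qquad \Phi_j=\frac{d_jL}{\beta}\int K^j(u)\|u\|^\beta du.$$
Then $k_j\le M_j$, and $\kappa_j>0$ by compactness. If $\mathrm{mp}(j)=\emptyset$, then $A_j$ is a point of unit mass, $K^j=q_j=\det H_j=1$, and $\|H_j\|=\phi_j=\Phi_j=I_j=J_j=0$.

If $d_j\ge1$, positivity gives $\int K^j(u)u_1^2\,du>0$, so the two assumptions force $\lfloor\beta\rfloor=1$. Thus $1<\beta<2$ is a consequence of the hypotheses whenever any smoothing takes place. For such $\beta$, the constant $\Phi(\beta,L,K^j)$ of [1] equals $\Phi_j$.

## 3 Proposed Argument

This section expresses the estimator through unnormalized measures and derives the inequality that replaces the ratio analysis.

**Unnormalized conditional measures.** For $x\in A_j$, define two measures on $\mathcal Z^j$:
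$$\mu_{j,x}(dy)=p_j(y,x)\,dy,\qquad \hat\mu_{j,x}=\frac1n\sum_{i=1}^n k_j\big(x-Z_i^{\mathrm{mp}(j)}\big)\,\delta_{Z_i^j}.$$
For every sample, their masses satisfy
$$\mu_{j,x}(1)\ge\epsilon_j,\qquad \hat\mu_{j,x}(1)\ge\kappa_j.\tag{2}$$
Given the sample, draw $\tilde Z^1,\dots,\tilde Z^D$ in turn, taking $\tilde Z^j$ from the normalization of $\hat\mu_{j,x}$ at $x=\tilde Z^{\mathrm{mp}(j)}$. Then $\tilde Z\in\mathcal Z$, since $\mathcal Z$ is a product. Equation (1) says that $\hat R_{\rm aug}(f)=\tilde{\mathbb E}\,\ell(f,\tilde Z)$, where $\tilde{\mathbb E}$ averages over these draws.

**Derivation of the centering inequality.** Let $\mu,\nu$ be nonzero finite positive measures, and let $0\le g\le B$. Since $\mu(g-\langle g\rangle_\mu)=0$,
$$\nu(1)\big(\langle g\rangle_\nu-\langle g\rangle_\mu\big)=(\nu-\mu)\big(g-\langle g\rangle_\mu\big).$$
The same identity holds with $\mu$ and $\nu$ exchanged, and both averages lie in $[0,B]$. Hence
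$$\big|\langle g\rangle_\nu-\langle g\rangle_\mu\big|\le\frac{\sup_{c\in[0,B]}|(\nu-\mu)(g-c)|}{\max\{\mu(1),\nu(1)\}}.\tag{3}$$

## 4 Theoretical Justification

We now state the main theorem of [1]. For a class $\Psi$ of functions of $Z$ and independent uniform signs $\sigma_i$, the *Rademacher complexity* is
$$\mathrm{Rad}(\Psi)=\mathbb E\sup_{\psi\in\Psi}\Big|\frac1n\sum_{i=1}^n\sigma_i\psi(Z_i)\Big|.$$
For $0\le j\le D$, the marginalized loss is
$$\ell_{f,j}(z^{[j]})=\int\ell(f,z)\prod_{l>j}p_l(z^l\mid z^{\mathrm{mp}(l)})\,dz^{j+1}\cdots dz^D,$$
integrated over $\prod_{l>j}\mathcal Z^l$. Define
$$\mathcal L_j=\{\ell_{f,j}(z^{[j-1]},\cdot):f\in\mathcal F,\ z\in\mathcal Z\},\qquad \mathcal K_j=\{k_j(x-\cdot):x\in A_j\}.$$
Their members are functions of $z^j$ and of $z^{\mathrm{mp}(j)}$, respectively, and $\mathcal L_j\otimes\mathcal K_j$ is the class of their products. Finally, put
$$R_H=\sum_j\|H_j\|^\beta,\quad R_K=\sum_j\det H_j\,\mathrm{Rad}(\mathcal K_j),\quad R_{\mathcal F,K}=\sum_j\det H_j\,\mathrm{Rad}(\mathcal L_j\otimes\mathcal K_j).$$

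**Theorem 1 (Excess risk bound [1]).** *Under Assumptions 1 and 2, there are $C_0,\dots,C_4>0$, depending only on the boundedness and smoothness constants and the bandwidths, such that for every $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(\hat f)-R(f^*)\le C_0+C_1R_H+C_2R_K+C_3R_{\mathcal F,K}+C_4\sqrt{\frac{\log(4D/\delta)}{2n}}.$$

Appendix A gives the explicit constants and the proof.

**Implications.** The maximum in (3) lets one inequality serve two purposes. The explicit bound divides the smoothing error by $\epsilon_j$ and the sampling error by $\kappa_j$. By (2), both denominators are available at once, so no intermediate ratio is needed.

**Scope of the analysis.** As in [1], the graph is taken to be correct. The bound also contains a boundary term that does not decrease with $n$. Appendix B examines its size and shows how to remove it.

## 5 Related Work and Discussion

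This section identifies the sources of the ingredients and the neighboring results.

**The original analysis.** The closest work is [1], whose treatment of ratios draws on the empirical process approach to kernel estimators [2]. From [1] we keep the telescoping over marginalized losses and the split of the bias into a convolution error and a boundary error. The convolution estimate itself is classical [3, Section 1.2]. We dispense with the intermediate ratio, the four coefficient bounds, the separate bias and concentration analysis of the denominator, the multi-index Taylor expansion, and the union bound.

**Normalized measures.** Centering the test function is standard for self-normalized importance sampling; see [4, Section 2.3.1]. Division by the larger of two norms appears in the Massera–Schäffer inequality [5], and [6, Lemma 3.1] records a total variation form. Inequality (3) is an elementary variant of these, and we claim only its use in this proof. The total variation form would not suffice here, since $\hat\mu_{j,x}$ and $\mu_{j,x}$ are mutually singular.

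**Later work on graph-based resampling.** Poinsot and Leite [7] evaluate ADMG data augmentation experimentally. Gajewski, Xiao, and Mazaheri [8] resample residuals instead and develop a theory for linear Gaussian models. Bartl and Eckstein [9] obtain Wasserstein rates for partition-based estimators of graphical models with Lipschitz conditional distributions. These results concern other questions or other estimators, and we are not aware of an earlier simplification of the proof in [1].

## 6 Conclusion

Centering reduces the error of each kernel conditional mean to a linear functional of $\hat\mu_{j,x}-\mu_{j,x}$. The excess risk bound for ADMG data augmentation then follows, with its stated constants, from one bias estimate and one concentration event. Extending the argument to misspecified graphs is a natural next step.

## Appendix A. Details and Proof of the Theoretical Analysis

### A.1 Statement and Proof

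With $e_j=\kappa_j\det H_j$, the constants of [1, Theorem 2] are
$$C_H=B_\ell\sum_j\frac{\Phi_j\|H_j\|^\beta}{\epsilon_j}\Big(B_j+\frac{B_K}{e_j}\Big),\qquad C_p=B_\ell\sum_j\frac{\phi_j}{\epsilon_j}\Big(I_j+\frac{B_K}{e_j}J_j\Big),$$
$$C_K=\max_j\Big\{\frac1{e_j},\frac{B_K}{e_j^2}\Big\}.$$
That theorem is stated for positive losses. We also put
$$\lambda_j=\max\{\epsilon_j,\kappa_j\},\qquad b_j=B_j\Phi_j\|H_j\|^\beta+\phi_jI_j.$$

**Theorem 2 (Explicit excess risk bound).** *Let Assumptions 1 and 2 hold, and let $\ell\ge0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(\hat f)-R(f^*)\le\sum_{j=1}^D\frac2{\lambda_j}\left(B_\ell b_j+2\,\mathrm{Rad}(\mathcal L_j\otimes\mathcal K_j)+2B_\ell\,\mathrm{Rad}(\mathcal K_j)+B_\ell M_j\sqrt{\frac{\log(1/\delta)}{2n}}\right),\tag{4}$$
*and consequently*
$$R(\hat f)-R(f^*)\le2(C_H+C_p)+4C_K(R_{\mathcal F,K}+B_\ell R_K)+2DB_\ell B_KC_K\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{5}$$

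Theorem 2 of [1] is (5) with probability at least $1-2D\delta$.

**Proof overview.** We telescope along the resampling path and apply (3) to each increment. The resulting linear error splits into its mean and its fluctuation. The fluctuations of all vertices are then concentrated together.

*Proof of Theorem 2.*

*Step 1: telescoping and centering.* Since $\ell_{f,0}=R(f)$ and $\ell_{f,D}=\ell(f,\cdot)$,
$$\hat R_{\rm aug}(f)-R(f)=\sum_{j=1}^D\tilde{\mathbb E}\Big[\ell_{f,j}(\tilde Z^{[j]})-\ell_{f,j-1}(\tilde Z^{[j-1]})\Big].$$
Condition on $\tilde Z^{[j-1]}$, and put $x=\tilde Z^{\mathrm{mp}(j)}\in A_j$ and $g=\ell_{f,j}(\tilde Z^{[j-1]},\cdot)\in\mathcal L_j$. In the $j$-th bracket, the first term has conditional mean $\langle g\rangle_{\hat\mu_{j,x}}$, and the second equals $\langle g\rangle_{\mu_{j,x}}$. As $0\le g\le B_\ell$, inequalities (2) and (3) bound the absolute difference by $\Delta_j/\lambda_j$, where
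$$\Delta_j=\sup\big\{|(\hat\mu_{j,x}-\mu_{j,x})(g-c)|:\ x\in A_j,\ g\in\mathcal L_j,\ c\in[0,B_\ell]\big\}.$$
Since $\hat R_{\rm aug}(\hat f)\le\hat R_{\rm aug}(f^*)$, we get
$$R(\hat f)-R(f^*)\le2\sup_f|\hat R_{\rm aug}(f)-R(f)|\le2\sum_j\Delta_j/\lambda_j.\tag{6}$$

*Step 2: the mean.* Fix a nonrandom triple $(x,g,c)$ as above and put
$$\psi(z)=(g(z^j)-c)\,k_j(x-z^{\mathrm{mp}(j)}).$$
Let $\Psi_j$ be the class of all such functions. We have $\hat\mu_{j,x}(g-c)=\frac1n\sum_i\psi(Z_i)$. Since $|g-c|\le B_\ell$,
$$|\mathbb E\psi(Z)-\mu_{j,x}(g-c)|\le B_\ell\int_{\mathcal Z^j}\Big|\int_{A_j}k_j(x-x')\,p_j(y,x')\,dx'-p_j(y,x)\Big|\,dy\le B_\ell b_j,$$
where the last step is Lemma 1 below with $w=\check p_j(y,\cdot)$. Therefore
$$\Delta_j\le B_\ell b_j+S_j,\qquad S_j:=\sup_{\psi\in\Psi_j}\Big|\frac1n\sum_i\psi(Z_i)-\mathbb E\psi(Z)\Big|.\tag{7}$$

*Step 3: the fluctuation.* Fact 1 and the triangle inequality give
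$$\mathbb ES_j\le2\,\mathrm{Rad}(\Psi_j)\le2\,\mathrm{Rad}(\mathcal L_j\otimes\mathcal K_j)+2B_\ell\,\mathrm{Rad}(\mathcal K_j).$$
Each $\psi\in\Psi_j$ takes values in $[-cM_j,(B_\ell-c)M_j]$, an interval of length $B_\ell M_j$. So changing one observation moves $\sum_jS_j/\lambda_j$ by at most $\frac1n\sum_jB_\ell M_j/\lambda_j$. By Fact 2, with probability at least $1-\delta$,
$$\sum_j\frac{S_j}{\lambda_j}\le\sum_j\frac1{\lambda_j}\left(\mathbb ES_j+B_\ell M_j\sqrt{\frac{\log(1/\delta)}{2n}}\right).$$
Together with (6) and (7), this proves (4). Inequality (5) follows term by term from
$$B_\ell\sum_j\frac{b_j}{\epsilon_j}\le C_H+C_p,\qquad \frac1{\kappa_j}\le C_K\det H_j,\qquad \frac{M_j}{\kappa_j}\le B_KC_K.\qquad\square$$

*Proof of Theorem 1.* For $\ell\ge0$, use (5). For a signed loss, apply (5) to $\ell+B_\ell\in[0,2B_\ell]$. Both risks shift by $B_\ell$, so the minimizers and the excess risk are unchanged. Every member of $\mathcal L_j$ also shifts by $B_\ell$, so $R_{\mathcal F,K}$ grows by at most $B_\ell R_K$, which is absorbed into $C_2R_K$. $\square$

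### A.2 Lemma

**Lemma 1 (Smoothing error).** *Under Assumptions 1 and 2, for $w\in\Sigma(\beta,L)$ on $\mathbb R^{d_j}$ and $x\in A_j$,*
$$\Big|\int_{A_j}k_j(x-x')\,w(x')\,dx'-w(x)\Big|\le\Phi_j\|H_j\|^\beta+\phi_j\int_{A_j^c}|w|.$$

*Proof.* If $d_j=0$, the left side vanishes. Otherwise $1<\beta<2$ by Section 2, and
$$|w(x-v)-w(x)+v\cdot\nabla w(x)|=\Big|\int_0^1v\cdot\big(\nabla w(x)-\nabla w(x-tv)\big)\,dt\Big|\le\frac{d_jL}{\beta}\|v\|^\beta.$$
Put $v=H_ju$ and integrate against $K^j(u)\,du$, which has mass one and mean zero. This gives $|(k_j*w)(x)-w(x)|\le\Phi_j\|H_j\|^\beta$. The part of the convolution integral over $A_j^c$ is at most $\phi_j\int_{A_j^c}|w|$ in absolute value. $\square$

### A.3 Facts

The proof relies on two textbook results. They are the two ingredients of the Rademacher bound quoted in [1].

**Fact 1 (Symmetrization; [10, Lemma 2.3.1]).** *For a uniformly bounded class $\Psi$,*
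$$\mathbb E\sup_{\psi\in\Psi}\Big|\frac1n\sum_i\psi(Z_i)-\mathbb E\psi(Z)\Big|\le2\,\mathrm{Rad}(\Psi).$$

**Fact 2 (Bounded differences; [11]).** *Let $S$ be a function of $n$ independent variables that changes by at most $a/n$ when any one of them is changed. Then $S\le\mathbb ES+a\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.*

## Appendix B. Supplementary Theory: The Boundary Term

Nothing above depends on this appendix. For $0\le\ell\le B_\ell$, the excess risk is trivially at most $B_\ell$. We first show that the original bias constants already reach this value.

**Proposition 1 (Size of the original constants).** *Under Assumptions 1 and 2, if some Markov pillow is nonempty, then $2(C_H+C_p)\ge B_\ell$.*

*Proof.* Fix $j$ with $d_j\ge1$ and drop the index. Let $V>0$ be the volume of $A$, and put $\eta=\Phi\|H\|^\beta+\phi J$. Since $B_K/e=M/\kappa$ and $\epsilon V\le1$,
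$$C_H+C_p\ge B_\ell\,\frac M\kappa\,\frac\eta\epsilon\ge B_\ell\,\frac M\kappa\,\eta V.$$
It remains to show that $\eta V\ge\kappa/(2M)$.

Let $a_-,a_+\in A$ minimize and maximize the first coordinate. The sets $A-a_-$ and $A-a_+$ meet in a null set, so $A-A$ has volume at least $2V$.

For $x'\in A$, put $s(x')=\int_{A^c}k(x-x')\,dx$. We have $k\ge\kappa$ on $(A-A)\setminus(A-x')$, a set of volume at least $V$, so $s(x')\ge\kappa V$. Also $1-s(x')=\int_Ak(x-x')\,dx\le MV$. Hence $s(x')\ge\kappa/(\kappa+M)\ge\kappa/(2M)$.

Finally, apply Lemma 1 with $w=\check q$ and integrate over $x\in A$:
$$\eta V\ge\int_A\Big(q(x)-\int_Ak(x-x')\,q(x')\,dx'\Big)dx=\int_Aq(x')\,s(x')\,dx'\ge\frac\kappa{2M}.\qquad\square$$

The obstruction is the kernel mass that falls outside $A_j$. It can be removed by rescaling $\mu_{j,x}$, in the spirit of boundary renormalization for density estimators (see [12]). The learning method is unchanged.

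**Proposition 2 (A bound without the boundary term).** *Let Assumption 1 hold with $\ell\ge0$, and suppose that $\int|p_j(y,x)-p_j(y,x')|\,dy\le\Lambda\|x-x'\|$ for all $j$ and all $x,x'\in A_j$. Put $t_j(x)=\int_{A_j}k_j(x-x')\,dx'$ and $\tau_j=\inf_{A_j}t_j$. Then (4) holds with probability at least $1-\delta$ with*
$$\lambda_j=\max\{\tau_j\epsilon_j,\kappa_j\},\qquad b_j=\Lambda\|H_j\|\int K^j(u)\|u\|\,du.$$

*Proof.* Replace $\mu_{j,x}$ by $t_j(x)\mu_{j,x}$ in the proof of Theorem 2. Its normalization is the same and its mass is at least $\tau_j\epsilon_j$, so Step 1 holds with the new $\lambda_j$. The integral in Step 2 becomes
$$\int_{\mathcal Z^j}\Big|\int_{A_j}k_j(x-x')\big(p_j(y,x')-p_j(y,x)\big)\,dx'\Big|\,dy\le\Lambda\int k_j(v)\|v\|\,dv\le b_j.$$
Step 3 then gives (4) as before. $\square$

**Implications.** For graphs with an edge, Proposition 1 shows that (5) holds for every sample, for a reason unrelated to learning. The argument of Appendix A makes no use of this, and Proposition 2 shows that it also yields an informative bound.

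Indeed, suppose that each $\mathcal Z^l$ is an interval of length at least $2h^l$. For $x\in A_j$, the set $\{u:x-H_ju\in A_j\}$ contains one of the $2^{d_j}$ axis-parallel unit cubes with a vertex at the origin. So $\tau_j$ is at least the smallest $K^j$-mass of these cubes, a positive number independent of $h$. For kernels with a finite first moment, the whole bias in Proposition 2 is therefore $O(\sum_j\|H_j\|)$ and vanishes with the bandwidths.
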